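# The iteration complexity of proximal Newton-type methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many iterations a proximal Newton-type method needs when the smooth part of the objective is completely known and the nonsmooth part enters through the subproblems. For an explicit smooth function of an $m\times m$ symmetric matrix, the answer is $\min\{\epsilon^{-1/2},\sqrt m\log(1/\epsilon)\}$ for every accuracy $\epsilon\ge e^{-\sqrt m}$. The lower bound holds for every choice of Hessian approximations, even for randomized methods that solve polynomially many subproblems exactly in each iteration. More generally, for convex models of asymmetry at most $\theta$, the answer is $\min\{1/(\theta\sqrt\epsilon),\sqrt{m/\theta}\log(1/\epsilon)\}$. Convex polynomials of degree $p$ have asymmetry $O(p^2)$, so models of any fixed higher degree obey the same bounds as quadratic ones.

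## 1. Introduction

Consider the composite problem
$$\operatorname*{minimize}_x\ f(x):=g(x)+h(x),\tag{1.1}$$
with $g$ smooth and convex and $h$ closed and convex. A proximal Newton-type method replaces $g$ by a quadratic model $Q$ and solves the *subproblem* of minimizing $Q+h$. Lee, Sun, and Saunders [12] showed that these methods have the fast local convergence of Newton-type methods. They also count good scaling with problem size and insensitivity to conditioning among the advantages over first-order methods.

We ask how far these advantages extend globally. In applications such as inverse covariance estimation, $g$ is an explicit formula, and a method may use all of it to choose its models. How many iterations are needed with the best possible choice? We answer this question for the squared distance to the semidefinite cone. The answer depends on how far the models may depart from central symmetry.

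Section 2 defines the methods and the problem class. Section 3 proves upper bounds and section 4 proves matching lower bounds. Section 5 applies them to inverse covariance estimation and to strongly convex problems.

**Notation:** $\mathbf S^m$ is the space of symmetric $m\times m$ matrices with $\langle X,Y\rangle=\operatorname{tr}XY$, and $\mathbf S^m_+$ is the semidefinite cone. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. Distances are Frobenius distances. The letter $C$ denotes an absolute constant that may change from line to line.

### 1.1. First-order methods

Suppose $\nabla g$ is $L$-Lipschitz. After $T\ge1$ proximal steps, FISTA satisfies [5, Theorem 4.4]
$$f(x_T)-f^\star\le \frac{2L\|x_0-x^\star\|^2}{(T+1)^2}.\tag{1.2}$$
Woodworth and Srebro [21] proved lower bounds for methods with Euclidean proximal oracles, in a setting where every summand is hidden. Their bounds do not cover a method that knows $g$ and changes the metric.

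### 1.2. Newton-type methods

Scheinberg and Tang [17] gave global rates for inexact proximal quasi-Newton methods. Tran-Dinh, Kyrillidis, and Cevher [20] extended the interior-point bound of [15] to general $h$. Given a barrier with parameter $\nu$, their method takes $O(\sqrt\nu\log(\nu/\epsilon))$ proximal Newton steps. The semidefinite cone has $\nu=m$.

The related lower bounds are of three kinds. Bounds for second-order oracles, such as [3], hide $g$ from the method. Bounds for interior-point methods [2, 10, 19] concern particular families of algorithms. Bounds for ball and $p$-norm oracles [1, 8] fix the regularizer in advance. Adil, Bullins, Jambulapati, and Sidford [1] ask whether $p$-norm oracles, which speed up regression, can also speed up interior-point methods.

We allow any convex model of asymmetry at most $\theta$ (Definition 2.1). Quadratics have $\theta=1$. For the problem class of section 2.2 we prove the following.

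1. A deterministic method with one subproblem per iteration reaches accuracy $\epsilon$ in
$$O\Big(1+\min\Big\{\frac1{\theta\sqrt\epsilon},\ \sqrt{\frac m\theta}\,\log(2\theta)\log\frac m\epsilon\Big\}\Big)$$
iterations (Theorems 3.1 and 3.4). For $\theta=1$ these are the rates of [5] and [20].
2. For $e^{-\sqrt{m\theta}}\le\epsilon\le\frac12$ and $\theta\le m/\operatorname{polylog}m$, this is optimal up to a power of $\log m$. The lower bound allows randomization and polynomially many exact subproblems per iteration (Theorem 4.8).

The second result is the main one. It shows that the $\sqrt m$ in proximal path following is not an artifact of the barrier, the central path, or the use of second-order models. It also gives a negative answer to the question of [1] for fixed even $p$, in the setting of the semidefinite cone and a general $h$.

Our hard problems use shifted random constraints, an idea of Nemirovski [13] developed in [6, 8, 21]. The new ingredient is a dichotomy for sublevel sets of nearly symmetric functions (Lemma 4.3), which needs no bound on their conditioning.

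## 2. Proximal Newton-type methods

### 2.1. Balanced models

For a finite, differentiable convex function $Q$, let
$$D_Q(X;\Delta):=Q(X+\Delta)-Q(X)-\langle\nabla Q(X),\Delta\rangle .$$

**Definition 2.1.** For $\theta\ge1$, the function $Q$ is *$\theta$-balanced*, or has *asymmetry at most $\theta$*, if
$$D_Q(X;-\Delta/\theta)\le D_Q(X;\Delta)\quad\text{for all }X,\Delta .$$

The condition is a relative of the symmetry coefficient of [4]. It becomes weaker as $\theta$ grows. It is preserved by nonnegative combinations, affine substitutions, and the addition of affine functions.

**Lemma 2.2.**

1. *If $Q$ is $\mu$-strongly convex and $L$-smooth in some norm, it is $\sqrt{L/\mu}$-balanced. Every convex quadratic is $1$-balanced.*
2. *A convex polynomial of degree at most $p$ is $4p^2$-balanced.*
3. *The cube of any Euclidean norm is $C$-balanced.*
4. *If $Q(X,r)$ is $\theta$-balanced and $\bar Q(X)=\min_rQ(X,r)$ is always attained, then $\bar Q$ is $\theta$-balanced.*

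The proof is in Appendix A. The lemma covers quadratic models of any condition number, their cubic regularizations, the convex third-order models of [14], and $p$-th powers of $\ell_p$ and Schatten $p$-norms for even $p$.

### 2.2. A generic method

**Algorithm 1.** A generic method with $\theta$-balanced models.

- For $\tau=1,\dots,T$:
  - Choose a finite list of $\theta$-balanced models. The list may depend in any way on $g$, on answers from earlier iterations, and on random bits.
  - For each model $Q$ in the list, receive the exact minimizer of $Q+h$. Ties are broken by least Frobenius norm.
- Output any point $\hat X$.

All other computation is free. With $\theta=1$, Algorithm 1 includes proximal Newton and quasi-Newton methods, FISTA, Douglas–Rachford splitting, and proximal path following.

We study the class $\mathcal P_m$ of problems (1.1) on $\mathbf S^m$ with
$$g(X)=\tfrac12\operatorname{dist}(X,\mathbf S^m_+)^2,\qquad h=\text{the indicator function of }K .$$
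Here $K$ is a closed convex subset of $\{\|X\|_F\le1\}$ that meets $\mathbf S^m_+$. Thus $\nabla g$ is $1$-Lipschitz and $f^\star=0$. A method can evaluate $h$ at $X'$ with the model $\|X-X'\|_F^2$, so line searches and arc searches also fit Algorithm 1.

## 3. Convergence of methods with balanced models

### 3.1. Low accuracy

**Theorem 3.1.** *For every problem in $\mathcal P_m$, accuracy $\epsilon$ is reached after $\lceil\sqrt2/(\theta\sqrt\epsilon)\rceil$ subproblems with $\theta$-balanced models.*

*Proof.* Run FISTA from $0$, with smooth part $\theta^{-2}g$ and nonsmooth part $(1-\theta^{-2})g+h$. Up to an affine term, each model is $(1-\theta^{-2})g(X)+\|X\|_F^2/(2\theta^2)$. This function is $1$-smooth and $\theta^{-2}$-strongly convex, hence $\theta$-balanced. Now apply (1.2) with $L=\theta^{-2}$. ∎

### 3.2. High accuracy

We follow a central path using steps that are regularized on both the primal and the dual side, as in [11]. Like Permenter [16], we measure proximity of positive definite matrices by
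$$d(A,B):=\operatorname{tr}(A^{-1}B+B^{-1}A)-2m=-\langle A-B,A^{-1}-B^{-1}\rangle .$$
This quantity is invariant under congruence. For $x>0$ and $e=x+1/x-2$, we have $(x-1)^2+(1/x-1)^2=e(e+2)$. Summing over eigenvalues gives
$$\|B-I\|_F^2+\|B^{-1}-I\|_F^2\le d(I,B)\,(d(I,B)+2).\tag{3.1}$$
Also,
$$d(A,A')=d(A,I)+d(I,A')+\langle A^{-1}-I,A'-I\rangle+\langle A-I,A'^{-1}-I\rangle .$$
With $d_1=d(A,B)$ and $d_2=d(B,A')$, invariance, (3.1), and the Cauchy–Schwarz inequality give
$$d(A,A')\le d_1+d_2+\sqrt{d_1(d_1+2)\,d_2(d_2+2)}.\tag{3.2}$$

Call $(P,S)$ a *supporting pair* if $\operatorname{tr}S=1$ and $P=X+rI$, where $r\in\mathbf R$ and $X$ maximizes $\langle S,\cdot\rangle$ over $K$. Any two supporting pairs satisfy
$$\langle P-P',S-S'\rangle=\langle X-X',S-S'\rangle\ge0.\tag{3.3}$$
For $\mu>0$, the function $r-\mu\log\det(X+rI)$ attains its minimum over $K\times\mathbf R$. The optimality conditions give a supporting pair of the form $(\sqrt\mu A_\mu,\sqrt\mu A_\mu^{-1})$ with $A_\mu\succ0$.

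**Lemma 3.2.** *If $\mu'=\mu/(1+\gamma)$ with $\gamma>0$, then $d(A_\mu,A_{\mu'})\le m\gamma^2/4$.*

*Proof.* By (3.3), $\sqrt{\mu\mu'}\,(d(A_\mu,A_{\mu'})+2m)\le(\mu+\mu')m$. Hence $d(A_\mu,A_{\mu'})\le m(\sqrt{1+\gamma}-1)^2\le m\gamma^2/4$. ∎

Define $\phi:\mathbf R\to\mathbf R$, up to a constant, by
$$x=t-\frac{t^{-1}-1}\theta,\qquad-\phi'(x)=t^{-1}-\frac{t-1}\theta\qquad(t>0).$$
The map $t\mapsto x$ is an increasing bijection onto $\mathbf R$, and
$$\phi''(x)=\frac{t^{-2}+1/\theta}{1+t^{-2}/\theta}\in[1/\theta,\theta].$$
The trace of a convex scalar function is convex on $\mathbf S^m$. Therefore $\operatorname{tr}\phi$ is $\theta$-smooth and $1/\theta$-strongly convex. By Lemma 2.2, for any $A\succ0$ the model
$$Q(X)=\min_r\Big\{r+\mu\operatorname{tr}\phi\big(\mu^{-1/2}A^{-1/2}(X+rI)A^{-1/2}\big)\Big\}$$
is $\theta$-balanced. When $\theta=1$, $\phi$ is the second-order Taylor model of $-\log$ at $1$.

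A *step* from $A$ solves the subproblem with this model. Let $(X,r)$ be the solution, let $\tilde P$ be the argument of $\phi$ there, and put $\tilde S=-\phi'(\tilde P)$. There is a matrix $W\succ0$ with
$$\tilde P=W-(W^{-1}-I)/\theta,\qquad\tilde S=W^{-1}-(W-I)/\theta .$$
The step returns $A_+=A^{1/2}WA^{1/2}$. By the optimality conditions, $P=X+rI$ and $S=\sqrt\mu A^{-1/2}\tilde SA^{-1/2}$ form a supporting pair.

**Lemma 3.3.** *If $d=d(A,A_\mu)$, then $d(A_+,A_\mu)\le d(d+2)/(4\theta)$.*

*Proof.* Let $B=A^{-1/2}A_\mu A^{-1/2}$. Inequality (3.3) reads $\langle\tilde P-B,\tilde S-B^{-1}\rangle\ge0$. Expanding it gives
$$d(W,B)\le-\frac1\theta\langle W-B,W-I\rangle-\frac1\theta\langle W^{-1}-B^{-1},W^{-1}-I\rangle-\frac{d(W,I)}{\theta^2}.$$
We have $-\langle W-B,W-I\rangle\le\|B-I\|_F^2/4$, and likewise for the inverses. The claim follows from (3.1). ∎

**Theorem 3.4.** *Let $1\le\theta\le m$ and $\epsilon\le\frac12$. For every problem in $\mathcal P_m$, accuracy $\epsilon$ is reached after $O(\sqrt{m/\theta}\,\log(2\theta)\log(m/\epsilon))$ subproblems with $\theta$-balanced models.*

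*Proof.* We maintain $d(A,A_\mu)\le1/100$. Start with $\mu=100$ and $A=m\sqrt\mu I$. The eigenvalues of $\sqrt\mu A_\mu$ differ by at most $2$ and have harmonic mean $m\mu$. So $d(A,A_\mu)\le4m/(m\mu(m\mu-2))<1/100$.

Divide $\mu$ by $1+\sqrt{\theta/m}$. By Lemma 3.2 and (3.2), we now have $d(A,A_\mu)\le\theta$. In this range each step multiplies $d$ by at most $3/4$, so $\lceil4\log(100\theta)\rceil$ steps restore the invariant. Repeat until $5m^3\mu^2\le\epsilon$, and then take one more step.

In the last step (3.2) gives $d(I,W)<1/20$, so the eigenvalues of $W$ lie in $[4/5,5/4]$. Those of $\tilde P$ and $\tilde S$ then lie in $[1/2,3/2]$, and $P,S\succ0$. Since $K$ meets $\mathbf S^m_+$, we have $\langle S,X\rangle\ge0$, and hence $r\le\langle P,S\rangle\le3m\mu$. Thus $X\in K$ satisfies $X\succeq-3m\mu I$, and $f(X)\le5m^3\mu^2\le\epsilon$. ∎

## 4. Lower bounds

The hard set $K$ is cut out by a chain of linear constraints. Each contains two independent random semidefinite matrices $a$ and $c$ with the same distribution. It can be satisfied by increasing $\langle a,X\rangle$ or by decreasing $\langle c,X\rangle$. Only the first move is compatible with $X\succeq0$, while the second also satisfies all later constraints.

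We give $a$ a small coefficient and show that every balanced model then makes enough use of the second move. Consequently an iteration reveals only one new constraint.

**Notation.** Fix integers $k\ge1$ and $s\ge s_0$. Let $p$ be the least even integer with $2^p\ge432m^2$. Fix $\Theta\ge\max\{\theta,4p^2\}$ and put
$$\eta=c_0/(\Theta s^3).$$
The absolute constants $s_0\ge2$ and $c_0\le1$ are chosen in Lemma 4.3. For a subspace $E\subseteq\mathbf R^m$ with orthogonal projector $\Pi_E$, define the norm
$$\|Y\|_E=\Big[\big(\operatorname{tr}(\Pi_EY)/k\big)^p+\big(\|Y\|_F/\sqrt k\big)^p+\operatorname{tr}Y^p\Big]^{1/p}.$$
Its $p$-th power is a convex polynomial, hence $\Theta$-balanced, and
$$\|Y\|_{\rm op}\le\|Y\|_E\le3m\|Y\|_{\rm op}.\tag{4.1}$$
An *atom in $E$* is a matrix $a=(sk)^{-1}\sum_{i=1}^su_iu_i^T$, where the $u_i$ are independent standard Gaussian vectors in $E$.

### 4.1. Sublevel sets of balanced functions

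We need three auxiliary results.

**Lemma 4.1.** *For fixed $Y$ and an atom $a$ in $E$,*
$$\Pr\big(|\langle a,Y\rangle|>5\|Y\|_E\big)\le2e^{-sk/2}.$$
*The same holds if one summand of $a$ is omitted.*

*Proof.* Assume $\|Y\|_E=1$. The eigenvalues $\lambda_l$ of $\Pi_EY\Pi_E$ satisfy $|\lambda_l|\le1$, $|\sum\lambda_l|\le k$, and $\sum\lambda_l^2\le k$. For $|x|\le\frac14$ we have $-\frac12\log(1-2x)\le x+2x^2$. Hence $\mathbf E\exp(\pm u_i^TYu_i/4)\le e^{3k/8}$. Markov's inequality bounds each tail by $e^{3sk/8-5sk/4}$. ∎

Call a set *admissible* if it lies in $\{\|Y\|_E<2\}$ and has the form
$$\Omega=\{Y\in\mathcal H: Q_1(Y)\le0,\ Q_2(Y)\le0\},$$
where $Q_1,Q_2$ are $\Theta$-balanced and $\mathcal H$ is an intersection of at most $k+1$ closed halfspaces.

The next lemma says that an admissible set is nearly symmetric apart from $k+3$ directions. Its proof combines the analytic center [18] with a standard covering argument.

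**Lemma 4.2.** *Let $\Omega$ be admissible, with $Q_1,Q_2<0$ at some point of $\Omega$. Then the ball $\{\|Y\|_E\le2\}$ contains a point $Y_0$, a compact convex set $V_0=-V_0$, and points $\Delta_1,\dots,\Delta_n$ with $n\le5^{k+3}$, such that $Y_0+V_0\subseteq\Omega$ and*
$$\max_{Y\in\Omega}\langle a,Y-Y_0\rangle\le4\Theta\max_i\langle a,\Delta_i\rangle+10\Theta\,\sigma(a)\quad\text{for all }a\in\mathbf S^m.$$
*Here $\sigma(a)=\max_{\Delta\in V_0}\langle a,\Delta\rangle$.*

*Proof.* Let $Y_0$ maximize $\log(-Q_1)+\log(-Q_2)$ on $\Omega$. Rescale the two functions so that $Q_1(Y_0)=Q_2(Y_0)=-1$, and put $D(\Delta)=D_{Q_1+Q_2}(Y_0;\Delta)$. For $Y\in\Omega$, optimality gives
$$\langle\nabla Q_1(Y_0)+\nabla Q_2(Y_0),Y-Y_0\rangle\ge0,$$
and so $D(Y-Y_0)\le2$. Define the symmetric compact convex set
$$V=\{\Delta: D(\Delta)\le1,\ D(-\Delta)\le1,\ \|\Delta\|_E\le2\}.$$
By convexity $D((Y-Y_0)/2)\le1$. Since $Q_1+Q_2$ is $\Theta$-balanced, it follows that $\Omega-Y_0\subseteq2\Theta V$.

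Let $R$ be the linear map whose components are the inner products with the normals of $\mathcal H$, with $\nabla Q_1(Y_0)$, and with $\nabla Q_2(Y_0)$. Put $V_0=V\cap\ker R$. For $\Delta\in V_0$ we have $Y_0+\Delta\in\mathcal H$ and $Q_i(Y_0+\Delta)\le-1+D(\Delta)\le0$. Thus $Y_0+V_0\subseteq\Omega$.

The set $RV$ is a symmetric convex body of dimension at most $k+3$. By comparison of volumes, it is covered by at most $5^{k+3}$ sets $R\Delta_i+\frac12RV$ with $\Delta_i\in V$. So for each $\Delta\in V$ there are $i$ and $\Delta'\in V$ such that $\Delta-\Delta_i-\frac12\Delta'$ lies in $\ker R$, and hence in $\frac52V_0$. This gives
$$\max_V\langle a,\cdot\rangle\le\max_i\langle a,\Delta_i\rangle+\tfrac12\max_V\langle a,\cdot\rangle+\tfrac52\sigma(a).$$
Solve for the left side and multiply by $2\Theta$. ∎

We use the moment comparison for vector-valued polynomials of Carbery and Wright [7, Theorem 7] in the following form. For any seminorm $\sigma$ on $\mathbf S^m$, any Gaussian vector $u$, and any $r\ge1$,
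$$\big(\mathbf E\,\sigma(uu^T)^r\big)^{1/r}\le Cr^2\,\mathbf E\,\sigma(uu^T).\tag{4.2}$$

**Lemma 4.3.** *There are absolute constants $s_0,c_0,c_1>0$ with the following property. For every admissible $\Omega$ and every $\alpha\ge1$, an atom $a$ in $E$ satisfies at least one of*

(i) $\Pr\big(\eta\langle a,Y\rangle>\alpha\text{ for some }Y\in\Omega\big)\le e^{-c_1s}$;

(ii) $\Pr\big(\langle a,Y\rangle\le-2\alpha\text{ for some }Y\in\Omega\big)\ge1-e^{-c_1s}$.

*Proof.* First suppose Lemma 4.2 applies. Put $\xi_i=\sigma(u_iu_i^T)/(sk)$ and $\omega=\mathbf E\,\xi_i$.

Suppose $\omega\le44\alpha$. By (4.2) with $r=s$ and Markov's inequality, all $\xi_i$ are at most $Cs^2\omega$, except with probability $se^{-s}$. In that case $\sigma(a)\le Cs^3\omega$. By Lemma 4.1, $\langle a,Y_0\rangle$ and all $\langle a,\Delta_i\rangle$ are at most $10$, except with probability $2(5^{k+3}+1)e^{-sk/2}$. Lemma 4.2 then gives
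$$\max_{Y\in\Omega}\langle a,Y\rangle\le50\Theta+C\Theta s^3\alpha\le\alpha/\eta$$
if $c_0$ is small. This proves (i) when $s_0$ is large and $c_1$ is small.

Suppose $\omega>44\alpha$. For each $i$, choose $\Delta^i\in V_0$ as a function of $u_i$ alone, with $u_i^T\Delta^iu_i/(sk)=-\xi_i$. The other summands of $a$ are independent of $\Delta^i$. By Lemma 4.1, except with probability $2(s+1)e^{-sk/2}$,
$$\langle a,Y_0+\Delta^i\rangle\le20-\xi_i\quad\text{for all }i.$$
By (4.2) with $r=2$ and the Paley–Zygmund inequality, $\Pr(\xi_i\ge\omega/2)\ge1/C$. So some $\xi_i$ is at least $22\alpha$, except with probability $e^{-s/C}$. Since $Y_0+\Delta^i\in\Omega$ and $20-22\alpha\le-2\alpha$, this proves (ii).

It remains to remove the strict feasibility assumption. If $\Omega$ is empty, (i) holds. Otherwise replace each $Q_i$ by $Q_i-1/l$. The resulting sets $\Omega_l$ are strictly feasible and decrease to $\Omega$. By convexity and compactness they are admissible for large $l$. If (i) holds for one of them, it holds for $\Omega$. If not, (ii) holds for all large $l$, and it passes to $\Omega$ by compactness. ∎

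We take $c_1$ small enough that the bound in Lemma 4.1 is also at most $e^{-c_1s}$.

### 4.2. The hard problems

The chain has $J$ *phases* of $k$ *links* each. We assume
$$m\ge1616\,sk^2/\eta,\qquad m\ge4skJ,\tag{4.3}$$
and set $\delta=1/(100m^2)$ and $N=(9m/\delta)^p$.

Let $E_1=\mathbf R^m$. In phase $j$, draw independent atoms $a_{j,t},c_{j,t}$ in $E_j$ for $t=1,\dots,k$. The pair $(a_{j,t},c_{j,t})$ is link $(j,t)$. Let $U_j$ be the matrix whose columns are the $2sk$ Gaussian vectors of the phase, and let $E_{j+1}$ be the orthogonal complement of its range in $E_j$.

Within the range of $U_j$, take the orthogonal complement of the vectors that form $c_{j,1},\dots,c_{j,k}$. Let $Z_j$ be $1/(4s)$ times the projector onto this subspace, which has dimension $sk$. Writing $\|\cdot\|_j$ for $\|\cdot\|_{E_j}$, we have
$$\|Z_j\|_j\le3^{1/p}/4\le\tfrac12,\qquad\langle c_{j,t},Z_i\rangle=0\quad\text{for all }i,j,t.\tag{4.4}$$

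Define affine functions of $X$ by $Y_1=X$, $w_1=0$, and
$$\begin{aligned}
b_{j,t}&=2\sum_{i\le t}\langle c_{j,i},Y_j\rangle-w_j+50(2k-t),&\qquad \ell_{j,t}&=b_{j,t-1}+\langle c_{j,t}-\eta a_{j,t},Y_j\rangle,\\
z_j&=b_{j,k}-50k,& Y_{j+1}&=(Y_j-Z_j)/\delta,\qquad w_{j+1}=-Nz_j.
\end{aligned}$$
The set $K$ consists of those $X$ that satisfy, for all $j\le J$ and $t\le k$,
$$\|Y_j\|_j^p\le1+w_j\quad(\text{ball constraint }j),\qquad\ell_{j,t}\le0\quad(\text{link constraint }(j,t)).$$
Ball constraint $1$ gives $\|X\|_F\le\sqrt k$. We rescale to the unit ball at the end. We also need the sets
$$B_j=\{X:\|Y_j\|_j^p\le1+w_j,\ w_j\le2^{p-1}\},\qquad G=\{X\in K: z_J\le-50k\}.$$
On $B_j$ we have $\|Y_j\|_j<2$. We will show that all answers to subproblems lie in $G$, and that $G$ stays away from the cone.

Call the instance *regular* if all singular values of every $U_j$ lie in $[\sqrt m/2,\sqrt{2m}]$. For $n_1\ge n_2$, the singular values of an $n_1\times n_2$ standard Gaussian matrix lie within $\sqrt{n_2}+x$ of $\sqrt{n_1}$, except with probability $2e^{-x^2/2}$ [9, Theorem II.13]. By (4.3), $\dim E_j\ge m/2$ and $2sk\le m/100$. Taking $x=\sqrt m/10$, the instance is regular with probability at least $1-2Je^{-m/200}\ge\frac12$.

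In a regular instance every atom has trace at most $2m$. Each vector forming $a_{j,t}$ has distance at least $\sqrt m/2$ from the span of the other columns of $U_j$. Hence
$$|\langle\text{atom},Y\rangle|\le2m\|Y\|_{\rm op},\qquad\eta\langle a_{j,t},Z_j\rangle\ge\frac{\eta m}{16sk}\ge101k.\tag{4.5}$$

**Lemma 4.4.** *In a regular instance:*

1. *Every point of $B_{j+1}$ satisfies all constraints of phases $1,\dots,j$.*
2. *The semidefinite matrix $X^\star=\sum_j\delta^{j-1}Z_j$ lies in $K$.*
3. *Every $X\in G$ satisfies $\operatorname{dist}(X,\mathbf S^m_+)\ge6k^{3/2}/(mN^{J-1})$.*

*Proof.* On $B_{j+1}$ we have $\|Y_j-Z_j\|_{\rm op}\le2\delta$ and $|z_j|\le2^{p-1}/N\le\delta$. By (4.4) and (4.5), $|w_j|\le8km\delta+\delta\le0.1$. By (4.1), $\|Y_j\|_j\le\frac12+6m\delta\le0.6$. So the point lies in $B_j$. Moreover,
$$\ell_{j,t}\le100k+0.1+8km\delta-101k<0 .$$
Part 1 follows by induction.

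By (4.4), $z_j=2\delta^{1-j}\sum_t\langle c_{j,t},X\rangle+Nz_{j-1}$, with $z_0=0$. At $X^\star$ all $z_j$ therefore vanish, and $Y_{J+1}=0$. Thus $X^\star\in B_{J+1}$, which proves part 2.

The same recursion gives $z_J=\langle\Gamma,X\rangle$, where
$$\Gamma=2N^{J-1}\sum_j(N\delta)^{1-j}\sum_tc_{j,t}\succeq0 .$$
Each inner sum has rank $sk$ and operator norm at most $2m/(sk)$. Since $N\delta\ge2$, we get $\|\Gamma\|_F\le8mN^{J-1}/\sqrt k$. Part 3 follows from $\langle\Gamma,X\rangle\ge-\|\Gamma\|_F\operatorname{dist}(X,\mathbf S^m_+)$. ∎

The next lemma shows that slack at the end of one phase hides all later phases. Say that $X$ *escapes at phase $j$* if it satisfies the constraints of that phase and
$$z_j\le-50k,\qquad\|Y_j\|_j\le2|z_j|^{1/p}.$$

**Lemma 4.5.** *In a regular instance:*

1. *If $X$ satisfies ball constraint $j$ and $w_j\ge2^{p-1}$, then $\ell_{j,t}<0$ for all $t$, and $X$ escapes at phase $j$.*
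2. *If $X$ escapes at phase $j<J$, then it escapes at phase $j+1$.*

*Proof.* In part 1, $\|Y_j\|_j\le(2w_j)^{1/p}\le2w_j/2^{p-1}$. By (4.5), each $\ell_{j,t}$ and $z_j$ is at most
$$-w_j+4km\|Y_j\|_j+100k\le-w_j+108m^2w_j/2^{p-1}\le-w_j/2\le-50k .$$
In particular $\|Y_j\|_j^p\le2w_j\le4|z_j|$.

In part 2, (4.1) gives $\|Y_{j+1}\|_{j+1}\le3m(\|Y_j\|_j+1)/\delta\le9m|z_j|^{1/p}/\delta$. Therefore $\|Y_{j+1}\|_{j+1}^p\le N|z_j|=w_{j+1}$. Also $w_{j+1}\ge2^{p-1}$, so part 1 applies. ∎

### 4.3. One subproblem

Number the links $\tau=1,\dots,kJ$ in lexicographic order. If link $\tau$ is $(j,t)$, let $K_\tau\supseteq K$ be defined by ball constraints $1,\dots,j$ and the first $\tau$ link constraints. This set depends only on the first $\tau$ links.

**Proposition 4.6.** *Let $Q$ be a $\theta$-balanced model that depends only on the first $\tau-1$ links. Let $X$ be its least-norm minimizer over $K_\tau$. Then*
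$$\Pr(\text{the instance is regular and }X\notin G)\le Cm^2e^{-c_1s}.$$

*Proof.* We may assume $Q$ is strictly convex. Indeed, the models $Q+\|\cdot\|_F^2/l$ are $\theta$-balanced, and their minimizers converge to $X$ as $l\to\infty$. Since $G$ is closed, the general case follows from Fatou's lemma.

Condition on the first $\tau-1$ links. We drop the index $j$ and use $Y=Y_j$ as the coordinate for all sets and functions. Write $\bar Y$ for the minimizer, and put $a=a_t$, $c=c_t$, and $b=b_{t-1}$. Let $K^-$ be $K_\tau$ without its last link constraint, and let
$$F=\{Y\in B_j:\ell_1,\dots,\ell_{t-1}\le0\}.$$
The objects $Q$, $b$, $K^-$, and $F$ are now fixed. In a regular instance $F\subseteq K^-$, by Lemma 4.4.

*Step 1: exceptional events.* Let $Y^-$ minimize $Q$ over $K^-$, and let $Y^\circ$ minimize $Q$ over $F\cap\{b\le-21\}$, when these sets are nonempty. We assume that $a$ and $c$ satisfy the bound of Lemma 4.1 at both points. The later atoms of phase $j$ are independent of $\bar Y$, and we assume they satisfy that bound at $\bar Y$.

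For integers $1\le\alpha\le4m$ and $|\beta|\le8m$, consider the nested sets
$$\Omega_v=\{Y\in F: b(Y)\le\beta,\ Q(Y)\le v\},\qquad v\in\mathbf R.$$
They are admissible, with $Q_1=Q-v$, $Q_2=\|Y\|_j^p-1-w$, and at most $k+1$ halfspaces. Let $v^*\in(-\infty,\infty]$ be the infimum of those $v$ for which $\Omega_v$ satisfies alternative (ii) of Lemma 4.3. This number does not depend on $a$ or $c$.

For $v<v^*$ alternative (i) holds, and its events increase with $v$. So, except with probability $e^{-c_1s}$,
$$\eta\langle a,Y\rangle\le\alpha\quad\text{for all }Y\in\Omega_v\text{ and all }v<v^*.\tag{4.6}$$
If $v^*$ is finite, then (ii) holds for $\Omega_{v^*}$ by compactness. Apply it to the atom $c$, and choose a minimizer $\tilde Y$ of $\langle c,\cdot\rangle$ over $\Omega_{v^*}$ as a function of $c$ alone. Then apply Lemma 4.1 to $a$. Except with probability $2e^{-c_1s}$,
$$\tilde Y\in\Omega_{v^*},\qquad\ell_t(\tilde Y)\le\beta-2\alpha+10.\tag{4.7}$$

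There are $O(m^2)$ exceptional events in all. Suppose that none occurs and that the instance is regular. By Lemma 4.5, it suffices to show that $X$ escapes at phase $j$. By the same lemma we may assume $w(\bar Y)<2^{p-1}$. Then $\bar Y\in F$ and $\|\bar Y\|_j<2$.

*Step 2: the current link.* We claim that
$$\langle c+\eta a,\bar Y\rangle\le23.\tag{4.8}$$
If $\ell_t(\bar Y)<0$, then $\bar Y=Y^-$ and the left side is at most $20$.

Now let $\ell_t(\bar Y)=0$. Then $|b(\bar Y)|\le8m$ by (4.5), and
$$\langle c+\eta a,\bar Y\rangle=2\eta\langle a,\bar Y\rangle-b(\bar Y).\tag{4.9}$$
Since $\bar Y$ is the unique minimizer over $K_\tau$ and $F\subseteq K^-$,
$$Y\in F\text{ and }Q(Y)\le Q(\bar Y)\quad\text{imply}\quad\ell_t(Y)\ge0.\tag{4.10}$$
If $b(\bar Y)\le-21$, then $Q(Y^\circ)\le Q(\bar Y)$ and $\ell_t(Y^\circ)\le-1$, which contradicts (4.10). So $b(\bar Y)>-21$. By (4.9), this proves (4.8) when $\eta\langle a,\bar Y\rangle\le1$.

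Otherwise choose the integers $\alpha\ge1$ and $\beta$ with
$$\alpha<\eta\langle a,\bar Y\rangle\le\alpha+1,\qquad\beta-1<b(\bar Y)\le\beta .$$
By (4.5) they lie in the ranges of Step 1. By (4.6), $Q(\bar Y)\ge v^*$. Then (4.7) and (4.10) give $\beta\ge2\alpha-10$. The right side of (4.9) is therefore at most $2\alpha+2-(\beta-1)\le13$. This proves (4.8).

*Step 3: the later links.* At $\bar Y$ we now have
$$b_t=\ell_t+\langle c+\eta a,\bar Y\rangle-50\le-27 .$$
For $t<i\le k$, Step 1 gives $\ell_i\le b_{i-1}+20$ and $b_i\le b_{i-1}-30$. So all remaining link constraints of the phase hold, and $z_j=b_k-50k\le-50k$. Since $\|\bar Y\|_j<2$, the point $X$ escapes at phase $j$. ∎

### 4.4. The number of iterations

From now on $q\ge\max\{m,3\}$ bounds the total number of subproblems. We set $s=\lceil C_1\log q\rceil$ for a large absolute constant $C_1$.

**Proposition 4.7.** *Assume (4.3), and draw $K$ conditioned on being regular. A method with $\theta$-balanced models, $T<kJ$ iterations, and at most $q$ subproblems outputs a point of $K\setminus G$ with probability less than $1/q$.*

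*Proof.* Fix the random bits of the method. Append an iteration $T+1$ with the single model $\|X-\hat X\|_F^2$.

Draw the instance without conditioning. Consider a simulated run in which iteration $\tau$ is answered using $K_\tau$ in place of $K$, or by $0$ if $K_\tau$ is empty. By induction, the models of iteration $\tau$ depend only on the first $\tau-1$ links. Apply Proposition 4.6 to each subproblem. Conditioned on regularity, all answers lie in $G$, except with probability at most $2(q+1)Cm^2e^{-c_1s}<1/q$.

A least-norm minimizer over $K_\tau$ that lies in $K$ is also the least-norm minimizer over $K$. So when all answers lie in $G$, the simulated run equals the real run. If $\hat X\in K$, the last answer is $\hat X$ itself, and thus $\hat X\in G$. ∎

**Theorem 4.8.** *There is an absolute constant $C$ with the following property. Let $\theta\ge1$, $0<\epsilon<1$, $q\ge m\ge3$, and $m\ge C\theta\log^6q$. Consider a randomized method with $\theta$-balanced models, $T$ iterations, and at most $q$ subproblems in all. If it achieves $f(\hat X)\le\epsilon$ with probability at least $1/q$ on every problem in $\mathcal P_m$, then*
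$$T+1\ \ge\ \frac1{C\log^6q}\,\min\Big\{\frac1{\theta\sqrt\epsilon},\ \sqrt{\frac m\theta}\,\log\frac1\epsilon,\ m\Big\}.$$

*Proof.* Take $\Theta=\max\{\theta,4p^2\}$ and $\rho=\lceil1616s/\eta\rceil$. Then $\rho=O(\theta\log^6q)$, so $\rho\le m$ by hypothesis. Also $\log N=O(\log^2m)$.

For a regular instance, $K/\sqrt k$ defines a problem in $\mathcal P_m$. By Lemma 4.4, on $G/\sqrt k$ we have
$$f>\Big(\frac k{mN^{J-1}}\Big)^2.\tag{4.11}$$
Outside $K/\sqrt k$ the objective is infinite. Rescaling preserves balance. So Proposition 4.7 gives $T\ge kJ$ whenever (4.3) holds and the right side of (4.11) is at least $\epsilon$.

Suppose $\log(1/\epsilon)\ge2\log N$. Take
$$k=\big\lfloor\sqrt{m/\rho}\big\rfloor,\qquad J=\Big\lfloor\min\Big\{\frac{\log(1/\epsilon)}{2\log N},\frac m{4sk}\Big\}\Big\rfloor .$$
Both are at least $1$, and (4.3) holds. The right side of (4.11) is at least $N^{-2J}\ge\epsilon$. Hence
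$$T\ge kJ\ge\frac1C\min\Big\{\frac{\sqrt{m/\theta}\,\log(1/\epsilon)}{\log^5q},\frac m{\log q}\Big\}.$$

Suppose instead that $\log(1/\epsilon)<2\log N$. Take $J=1$ and $k=\lfloor\min\{1/(\rho\sqrt\epsilon),\sqrt{m/\rho}\}\rfloor$. If $k\ge1$, carry out the construction in dimension $m'=\rho k^2\le m$ with the same $s$ and $\Theta$, and pad the matrices with zeros. A balanced model remains balanced on this subspace. The right side of (4.11) becomes $(\rho k)^{-2}\ge\epsilon$, so $T\ge k$. This is trivial if $k=0$, and in either case
$$T+1\ge\min\Big\{\frac1{\rho\sqrt\epsilon},\sqrt{\frac m\rho}\Big\}.$$
The theorem follows because $\log(1/\epsilon)=O(\log^2q)$. ∎

When $\epsilon\ge e^{-\sqrt{m\theta}}$, the third term in the minimum is redundant. For $q$ polynomial in $m$, Theorem 4.8 then matches Theorems 3.1 and 3.4 up to a power of $\log m$.

## 5. Applications

The hard sets are hard for every balanced model, whatever function it is meant to approximate. The bounds therefore transfer to other smooth parts. We keep the hypotheses of Theorem 4.8 on $m$, $q$, and $\theta$.

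### 5.1. Inverse covariance estimation

Let $g(X)=\operatorname{tr}(\hat\Sigma X)-\log\det X$, as in [12], and let $h$ impose a convex constraint.

**Corollary 5.1.** *For every method with fewer than $\sqrt{m/\theta}/(C\log^3q)$ iterations, there is a compact convex constraint set with two properties. It contains a positive definite matrix of condition number at most $C\sqrt{m\theta}\log^3q$. The method finds a point with finite objective value with probability less than $1/q$.*

*Proof.* Take $J=1$, $k=\lfloor\sqrt{m/\rho}\rfloor$, and the set $K+(k/m)I$. It contains $Z_1+(k/m)I$, whose condition number is at most $m/k$. Every $X\in G$ satisfies $\langle\Gamma,X\rangle\le-50k$, where $\Gamma\succeq0$ and $\operatorname{tr}\Gamma\le4m$. So $X$ has an eigenvalue below $-12k/m$, and $X+(k/m)I$ is not positive definite. Apply Proposition 4.7. ∎

### 5.2. Strongly convex problems

The local analysis of [12] assumes that $g$ is strongly convex with Lipschitz gradient and Hessian. These assumptions do not remove the dependence on conditioning.

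**Corollary 5.2.** *For each $\kappa>2$ there is an explicit $g_\kappa$ with Lipschitz Hessian and $\kappa^{-1}I\preceq\nabla^2g_\kappa\preceq(1+\kappa^{-1})I$ such that the following holds. Reaching $f-f^\star\le1/\kappa$ over every convex subset of the unit ball requires the number of iterations in Theorem 4.8 with $\epsilon=2/\kappa$.*

*Proof.* Let $g=\frac12\operatorname{dist}(\cdot,\mathbf S^m_+)^2$. Convolve it with a Gaussian narrow enough that the result $\tilde g$ satisfies $g\le\tilde g\le g+1/(2\kappa)$. Put $g_\kappa=\tilde g+\|X\|_F^2/(2\kappa)$. For the sets $K$ of $\mathcal P_m$ we have $f^\star\le1/\kappa$. So a $1/\kappa$-optimal point lies in $K$ and has $g\le2/\kappa$. ∎

In particular, when $\kappa\le m$, quadratic models need $\sqrt\kappa$ iterations up to logarithmic factors. FISTA needs no more than this, by (1.2).

## 6. Conclusion

For the problems studied here, and up to logarithmic factors:

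1. No choice of Hessian approximations improves on the better of FISTA and proximal path following.
2. Randomization, parallel subproblems, and convex polynomial models of fixed degree do not change this.
3. Models of asymmetry $\theta$ save a factor $\theta$ at low accuracy and a factor $\sqrt\theta$ at high accuracy, and no more.

The bounds count iterations, and a subproblem with large $\theta$ may cost more than a quadratic one. The hard sets are general convex sets, so we obtain no lower bound for methods that exploit a particular $h$, such as an $\ell_1$ penalty or affine constraints. We have not determined the exact logarithmic factors, the complexity for $\epsilon<e^{-\sqrt{m\theta}}$, or the randomized complexity when the semidefinite cone is replaced by the orthant.

## Appendix A. Proof of Lemma 2.2

*Part 1.* If $\theta^2=L/\mu$, then
$$D_Q(X;-\Delta/\theta)\le\frac{L\|\Delta\|^2}{2\theta^2}=\frac{\mu\|\Delta\|^2}2\le D_Q(X;\Delta).$$
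For a quadratic, $D_Q(X;\cdot)$ is even.

*Part 2.* The convex polynomial $\psi(t)=D_Q(X;t\Delta)$ satisfies $\psi(0)=0$ and $|2\psi-\psi(1)|\le\psi(1)$ on $[0,1]$. By the extremal property of the Chebyshev polynomial $T_p$, for $t>0$,
$$2\psi(-t)-\psi(1)\le T_p(1+2t)\,\psi(1)\le\cosh(2p\sqrt t)\,\psi(1).$$
At $t=1/(2p^2)$ this gives $\psi(-t)\le2\psi(1)$. By convexity $\psi(-t/2)\le\psi(1)$.

*Part 3.* The Hessian of $Q=\|X\|^3$ lies between $3\|X\|I$ and $6\|X\|I$. Hence
$$D_Q(X;-\Delta/\theta)\le\frac{3(\|X\|+\|\Delta\|)\|\Delta\|^2}{\theta^2},\qquad D_Q(X;\Delta)\ge3\|\Delta\|^2\int_0^1(1-t)\|X+t\Delta\|\,dt .$$
The integral is a norm of the pair $(X,\Delta)$, and the two vectors lie in a plane. So it is at least an absolute constant times $\|X\|+\|\Delta\|$.

*Part 4.* Let $r$ and $r+r'$ attain the minima at $X$ and $X+\Delta$. The only subgradient of $\bar Q$ at $X$ is $\nabla_XQ(X,r)$, so $\bar Q$ is differentiable. Since $\nabla_rQ(X,r)=0$,
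$$D_{\bar Q}(X;\Delta)=D_Q\big((X,r);(\Delta,r')\big)\ge D_Q\big((X,r);-(\Delta,r')/\theta\big)\ge D_{\bar Q}(X;-\Delta/\theta).\qquad∎$$
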